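# Later-No-Harm/Help and Droop Proportionality Force the Alabama and New State Paradoxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Single Transferable Vote (STV), later preferences neither harm nor help earlier ones. We show that every Droop proportional method with this property suffers both of STV's apportionment paradoxes. First, no such method is house monotone across any three consecutive house sizes, even if it uses lotteries. Second, when ballots may be truncated, no deterministic coherent method with later-no-harm/help can guarantee solid coalitions two seats, however many quotas they hold. If it is also house monotone, and some fixed number of quotas of identical two-candidate ballots always elects both candidates, then it gives no seat at all to some solid coalition with nearly all the votes. Without coherence the loss is bounded. We describe a house monotone method with later-no-harm/help that gives a solid coalition one seat for every four Droop quotas. For deterministic counts that place a candidate before reading past that candidate, the factor four cannot be reduced below 10/9, even in large houses.

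## Section I: Introduction

The history of congressional apportionment left two well-known tests for a method of dividing seats. A state should not lose a seat when the house grows, which is the Alabama Paradox. Seats should not move between existing states when a new state arrives with its own seats, which is the New State Paradox. Divisor methods pass both tests (Balinski and Young 2001). The corresponding properties of ranked candidate elections are house monotonicity and coherence, and STV has neither.

STV is valued for two other properties. It is Droop proportional, so voters who rank the same candidates at the top receive their share of the seats. It also satisfies later-no-harm and later-no-help, so a voter can rank further candidates without affecting those already ranked (Woodall 1994). We refer to this pair as later-no-harm/help.

Attempts to remove the paradoxes go back at least to Rosenstiel (1998) and Otten (1998). Aziz et al. (2025) proved that house monotonicity is compatible with Droop proportionality. Hyman (2025) proposed a method designed to be coherent as well, and to resist free riding. He observed that resistance to free riding conflicts with later-no-harm, and his method keeps only a weakened form of it. This leaves open whether the paradoxes can be removed while both of STV's properties are kept.

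We show that neither paradox can be removed, and that the two have very different costs. For methods with later-no-harm/help we prove the following.

1. A Droop proportional method cannot be house monotone across the sizes N, N+1 and N+2, for any N. This holds for complete ballots and for lotteries (Theorem 1).
2. When ballots may be truncated, a deterministic coherent method can guarantee a solid coalition one seat, but never two, whatever multiple of the quota is required (Theorem 2 and its corollary).
3. A house monotone method can be Droop proportional up to a factor of four in the quota (Theorem 3). For counts that read ballots in the manner of STV, a factor of at least 10/9 is necessary, even with the Hare quota and in large houses (Theorem 4).

The first two results make no assumption about how votes are counted, and none about symmetry among voters or candidates.

Section II defines the criteria and Section III reviews earlier work. Section IV treats the Alabama Paradox and Section V the New State Paradox. Section VI describes the new method, Section VII proves the lower bound for sequential counts, and Section VIII summarizes.

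## Section II: Droop Proportionality and the Other Criteria

An **election** P has finitely many candidates and V ≥ 1 ballots. Each ballot strictly ranks one or more candidates. A **method** selects a set $W_N(P)$ of N winners for every N up to the number of candidates, with $W_0(P)$ empty. A method may use the names of voters and candidates, for example to break ties. Methods are deterministic except where lotteries are mentioned.

The **Droop quota** is $Q_N=V/(N+1)$. Ballots that rank all members of a set S ahead of every other candidate form a **solid coalition** with **preferred set** S. A method is **α-Droop proportional** if, for every integer K with 1 ≤ K ≤ |S|, a solid coalition of more than $\alpha KQ_N$ ballots has at least K members of S in $W_N$. **Droop proportionality** is the case α = 1.

A method satisfies **later-no-harm/help** if adding, deleting or reordering preferences below a candidate on a ballot never changes whether that candidate is in $W_N$, for any N. If all ballots are complete, forbidding harm from reordering already forbids help, because a reordering can be reversed.

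A method is **house monotone** if $W_N(P)\subset W_{N+1}(P)$ always. Such a method produces a list whose top N candidates are the N winners.

If P and P′ have no voters or candidates in common, P + P′ denotes the election that combines them with all ballots unchanged. A method is **coherent** if, whenever exactly j members of $W_N(P+P')$ are candidates of P, those j candidates are $W_j(P)$.

Hyman states coherence only when each ballot completely ranks the candidates of its own part. We impose it for truncated ballots too. This is a stronger requirement, and Theorem 2 uses the extra strength, although only when one of the two parts consists of ballots that each name a single candidate. Theorem 1 does not use coherence.

## Section III: Methods That Satisfy Some of the Criteria

STV is Droop proportional. It satisfies later-no-harm/help because it reads past a candidate only after that candidate is elected or excluded (Woodall 1994; Lieberman and Jones 2026). Examples in Elkind et al. (2017) and Hyman (2025) exhibit its paradoxes. Those examples concern particular counting rules and do not exclude a better one.

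Otten's top-down STV is house monotone, but Hyman shows that it is not Droop proportional. Rosenstiel's bottom-up STV, on complete ballots, has both properties. So does the Solid Coalition Refinement rule (SCR), which also accepts truncated ballots (Aziz et al. 2025).

Coherence in our sense can be added to these two properties. Split an election into parts that cannot be split further. Apportion the seats among the parts by D'Hondt's method, with a fixed tiebreaker, skipping parts that have run out of candidates. Fill each part's seats by SCR. If a part with v ballots receives j seats and has a candidate left, the other parts have at least (N−j)v/(j+1) ballots. The part's own quota v/(j+1) is therefore at most $Q_N$, and Droop proportionality is preserved.

Using STV within the parts instead gives a coherent method that is not house monotone. For ranked ballots, therefore, the two paradoxes need separate proofs.

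Two classical methods are house monotone, coherent, and satisfy later-no-harm/help, when ties are broken by a fixed order of the candidates.

- The **Instant Runoff list** repeatedly places the remaining candidate with the fewest votes in the lowest vacant position and transfers that candidate's ballots.
- **Phragmén's ordered method** fills the list from the top. Each ballot supports its highest unplaced candidate, and the candidate with the greatest Phragmén priority is placed next (Janson 2016).

Both fix a candidate's position before reading further, and in both a placement in one part leaves the tallies in other parts unchanged. Their defects are opposite. The Instant Runoff list can ignore the second choice of an arbitrarily large group of identical ballots. Phragmén's ordered method gives such a group its seats, but it can fail a solid coalition whose first preferences are divided. Theorem 2 shows that every method with these three properties has one of these two defects.

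The closest impossibility results concern other properties. Woodall (1997) showed that for one seat, later-no-harm/help and Droop proportionality conflict with forms of candidate monotonicity. Cembrano, Fischer and Klimm (2023) studied rankings in which agents rank one another and cannot affect their own positions. The last step of our Claim 2 resembles their cyclic argument for three agents. Our Claim 4 resembles their proof that impartiality conflicts with unanimity.

## Section IV: The Alabama Paradox Is Unavoidable

**Theorem 1.** Fix N ≥ 1, and consider elections with N+3 candidates and 5(N+2) complete ballots. No method satisfies later-no-harm/help and Droop proportionality at the sizes N, N+1 and N+2 while always having $W_N\subset W_{N+1}\subset W_{N+2}$.

The same is true of methods that choose a lottery over nested triples of Droop proportional sets, if later-no-harm/help is required only of each candidate's probability of winning at each size.

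For the proof, divide the voters into four groups A, B, C and D. Deal N−1 *safe* candidates to the groups in rotation, starting with A, and let $k_G$ be the number dealt to group G. Each group also has one *marginal* candidate, denoted by the group's letter. A group's *slate* is its safe candidates in a fixed order, followed by its marginal candidate.

In this section X and Y denote distinct members of {B, C, D}. The numbers of voters are

$$v_A=5k_A+6,\qquad v_X=5k_X+3,$$

for a total of V = 5(N+2). When N = 1 there are no safe candidates, and the groups hold 40%, 20%, 20% and 20% of the votes.

All voters in a group cast the same ballot, consisting of their own slate followed by the other three slates in some order. We write such a ballot as a word, for example BACD. Call a set T of groups *closed* if each group in T ranks the slates of T above the other slates. The voters of a closed set form a solid coalition.

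**Claim 1.** Every nested triple of Droop proportional sets elects all the safe candidates at size N. It therefore orders the marginal candidates from first to fourth, the first being elected at size N, the second at N+1, and the third at N+2. This order obeys three rules.

- (R1) A closed set of the form {A, X} or {B, C, D} contains the first candidate.
- (R2) A is in the top two, and so is some member of any closed set {X, Y}.
- (R3) A closed set of the form {A, X} or {A, X, Y} lies within the top three.

**Proof:** Write $w_G=v_G/V$ and $k=k_D$. We have $5k+3\le v_X\le 5k+8$ and $v_X<v_A\le 5k+11$. These inequalities give

$$w_A>1/4,\qquad w_X<2/5,\qquad w_A+w_X<4/5.$$

Put $r_A=6/5$ and $r_X=3/5$, and let a subscript T denote a sum over the groups in T. Since $Q_{N+1}=5$, the numbers of Droop quotas held by T at the three sizes are

$$k_T+r_T-w_T,\qquad k_T+r_T,\qquad k_T+r_T+w_T.$$

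For a single group $r_T-w_T>0$, so its safe candidates win at size N.

For T = {A, X} and T = {B, C, D} we have $r_T-w_T>9/5-4/5=1$, which gives (R1). For T = {A} and T = {X, Y} we have $r_T=6/5>1$, which gives (R2). Finally, $r_T+w_T$ exceeds 9/5 + 1/4 > 2 for T = {A, X}, and exceeds 12/5 + 3/5 = 3 for T = {A, X, Y}. This gives (R3). ∎

By later-no-harm/help, a marginal candidate's place does not depend on the word chosen by that candidate's own group.

**Claim 2.** No assignment of orders to choices of words has this independence property and obeys (R1)–(R3).

**Proof:** Let A vote ABCD, let B vote BACD, and let D vote DCBA. The set {A, B} is closed, so A and B are in the top three.

If C votes CABD, then {A, B, C} is closed and C is in the top three. By independence, C is in the top three however C votes. Hence D is fourth however C votes.

If C votes CDBA, then {C, D} is closed. Since D is fourth, (R2) puts C in the top two. By independence, the top two are A and C however C votes. Now (R1), applied to {A, B}, shows that A is first.

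A remains first if A's word is changed, so B is still not first. B then remains not first if B's word is changed. We have shown:

*If D votes DCBA, then B is not first, however the other groups vote.*

The rules (R1)–(R3) are symmetric in B, C and D. So C is not first if B votes BDCA, and D is not first if C votes CBDA. Let the three groups cast these three words together. Then {B, C, D} is closed and none of its members is first, contrary to (R1). ∎

This proves Theorem 1 for deterministic methods. For lotteries, read every statement about a place in Claim 2 as holding with probability one. Later-no-harm/help preserves each such statement when the candidate's own group changes its word, so the same proof applies. ∎

## Section V: Coherence Allows a Guarantee of Only One Seat

Say that a method has a **bloc guarantee** if there is a constant β ≥ 2 such that, whenever more than $\beta Q_N$ ballots all read A>B, both A and B are in $W_N$. The constant can be arbitrarily large. Every α-Droop proportional method has a bloc guarantee, whatever α is.

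**Theorem 2.** Suppose that a deterministic method for possibly truncated ballots is coherent, satisfies later-no-harm/help, and has a bloc guarantee. Let N ≥ 1 and ε > 0.

(a) There is an election in which a solid coalition holds more than a fraction 1−ε of the ballots and prefers more than N candidates, yet at most one of those candidates is in $W_N$.

(b) If the method is also house monotone, there is such an election in which none of them is in $W_N$.

The idea is to find a candidate Z who is the coalition's second winner but loses to small outside groups. Every coalition ballot ranks Z first or second. The preferences that make the coalition solid all lie below Z, and so cannot improve Z's standing.

A *bloc* is a candidate together with a nonempty set of voters who rank that candidate first. We use one letter for both, and write |X| for the number of voters. A bloc is *isolated* in an election if its ballots name only its candidate and no other ballot names that candidate.

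Fix integers a > 2β and b > 2βa. Let M ≥ N be a large integer, and put R = (M+2)(b+M+1)+M+1. We work with a family of disjoint blocs: R of size 1, R of size a, and N of size b. Say that X is *above* Y if X wins the one-seat election consisting of the isolated blocs X and Y.

**Claim 3.** This relation is a linear order. If two blocs are isolated in an election and exactly one of them wins, it is the higher one. The lowest bloc has size 1.

**Proof:** The second statement is coherence, applied to the part consisting of the two blocs. It follows that the one-seat winner among three isolated blocs is above the other two. So there are no cycles of length three, and the relation is a linear order.

Let X have size a or b. Consider the election with R seats among X and the R blocs of size 1, all isolated. Its quota is (R+|X|)/(R+1) < 2. If X's voters all added the same second preference, the bloc guarantee would elect X. By later-no-harm/help, X wins without it. The one loser is therefore a bloc of size 1, and X is above it. ∎

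Let Z be the lowest bloc. For disjoint sets I and J of other blocs, define an election G(I, J) as follows:

- Z's voter names only Z.
- The voters of each bloc Y in I vote Y>Z.
- The blocs in J are isolated.

Write G(I) when J is empty. At every house size, later-no-harm/help gives, for Y in I,

$$Y\text{ wins in }G(I,J)\iff Y\text{ wins in }G(I\setminus\{Y\},\,J\cup\{Y\}).\tag{1}$$

The next claim says that no number of second preferences can carry Z to the top.

**Claim 4.** (i) If J contains k ≥ 1 blocs that are above every bloc in I, then $W_k(G(I,J))$ consists of the k highest blocs of J. (ii) If I is nonempty, the one-seat winner of G(I) is the highest bloc of I.

**Proof:** We use induction on |I|. If I is empty, (i) follows from Claim 3.

Suppose I is nonempty, and let Y be its highest bloc. By induction, Y is the one-seat winner of $G(I\setminus\{Y\},\{Y\})$. So (1) gives (ii).

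For (i), take any Y in I. By induction, the k winners of $G(I\setminus\{Y\},J\cup\{Y\})$ are the k highest blocs of $J\cup\{Y\}$, and Y is not one of them. By (1), no member of I wins in G(I, J). If Z won, it would be the only winner in the part G(I), and coherence would contradict (ii). So all the winners are in J, and Claim 3 identifies them. ∎

In the other direction, one moderately large bloc secures second place for Z. Its required size does not depend on the number of smaller blocs.

**Claim 5.** Let $I_0$ be a set of t ≥ 1 blocs other than Z, each of size at most s. Let A be a bloc with |A| > 2βs, and put L = |A|+t. Suppose that at least (t+1)L blocs of size at most s are above every bloc of $I_0$. Then A and Z both win in $G(I_0\cup\{A\})$ at every house size k ≥ 2.

**Proof:** Arrange (t+1)L of these higher blocs, in descending order, into batches $U_0,\dots,U_t$ of L blocs each. Put $\Pi_t=I_0$ and $\Pi_{i-1}=\Pi_i\cup U_i$ for i = t, …, 0. Every bloc of $U_i$ is above every bloc of $\Pi_i$. We prove the following statement by induction on i = 0, …, t.

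> $(T_i)$ If $I\subseteq I_0$, |I| = i, $J\subseteq\Pi_i\setminus I$ and k ≥ 2, then the k winners of $G(I\cup\{A\},J)$ are A, Z, and the k−2 highest blocs of I ∪ J.

The claim follows from $(T_t)$.

Fix i and I. By (1) and $(T_{i-1})$ we have the following fact, which is vacuous when i = 0.

> (2) If $J\subseteq\Pi_{i-1}\setminus I$ and k ≥ 2, then a bloc of I is one of the k winners of $G(I\cup\{A\},J)$ exactly when it is among the k−2 highest blocs of I ∪ J.

*Case 1: J is empty.* By (2), the winners in I are its k−2 highest blocs. The other two seats must go to A and Z.

*Case 2: k = 2 and |J| ≤ 2.* Consider $G(I\cup\{A\},J\cup U_i)$ with L+2 seats. It has at most |A|+1+s(t+2+L) ≤ s(2L+3) ballots, so its quota is less than 2s. The bloc guarantee elects A and Z. By (2), no bloc of I wins. The other L winners are therefore isolated, and by Claim 3 they are the blocs of $U_i$. Removing $U_i$ by coherence shows that the two winners of $G(I\cup\{A\},J)$ are A and Z.

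*Case 3: general J and k.* Let j be the number of winners in the part $G(I\cup\{A\})$. If j ≤ 1, choose a set J′ of 2−j winners from J. By coherence they also win the two-seat election $G(I\cup\{A\},J')$, contrary to Case 2. So j ≥ 2, and A and Z win by coherence and Case 1. Fact (2) identifies the winners in I. This determines the number of winners in J, and Claim 3 shows that they are the ones stated. ∎

**Proof of Theorem 2(a):** Let I consist of the M lowest blocs of size 1 other than Z, and let A be the lowest bloc of size a. Put $H=G(I\cup\{A\})$. Form $H^*$ by extending every ballot of H to a complete ranking of its M+2 candidates. Every ballot of H ends with Z. So replacing H by $H^*$, alone or within a larger election, never changes whether Z wins.

By the choice of R, Claim 5 applies with $I_0=I$ and s = 1. Hence

$$Z\in W_k(H^*)\quad\text{for every }k\ge2.\tag{3}$$

Let F consist of the N highest blocs of the family, isolated. They are above every bloc of $I\cup\{A\}$. By Claim 4(i), Z loses the N-seat election H + F, and so Z also loses the N-seat election $H^*+F$. By coherence and (3), at most one candidate of $H^*$ wins in $H^*+F$.

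The M+a+1 ballots of $H^*$ form a solid coalition preferring M+2 candidates. There are at most Nb other ballots, and b does not depend on M. Taking M large proves (a). ∎

**Proof of Theorem 2(b):** Let B be any bloc of size b. We compare four elections. In H + B and $H^*+B$, the bloc B is isolated. In H ⊕ B and $H^*\oplus B$, its ballots read B>Z instead. Exchanging + and ⊕ does not affect whether B wins. Exchanging H and $H^*$ does not affect whether Z wins.

The highest bloc of $I\cup\{A\}$ has at least R−M−1 blocs of its own size above it. So Claim 5 applies with $I_0=I\cup\{A\}$, with s = a, and with B as the large bloc. Together with Claim 4(ii), it gives

$$W_2(H\oplus B)=\{B,Z\},\qquad Z\notin W_1(H\oplus B).\tag{4}$$

Thus B is one of the two winners of H + B. By coherence the other is the one-seat winner of H, which is not Z. So Z is not in $W_2(H^*+B)$. By (3) and coherence, $H^*$ cannot then hold both seats, so $B\in W_2(H^*+B)$.

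It follows that $B\in W_2(H^*\oplus B)$. By (4), Z is also in $W_2(H^*\oplus B)$, but is not in $W_1(H^*\oplus B)$. House monotonicity forces B to be the one-seat winner of $H^*\oplus B$. Hence B is the one-seat winner of $H^*+B$, and wins that election at every positive house size.

Now combine $H^*$ with all N blocs of size b, isolated, and fill N seats. If a candidate of $H^*$ won, coherence applied to each part $H^*+B$ would show that all N blocs win too. That is N+1 winners. So no candidate of $H^*$ wins, and taking M large proves (b). ∎

**Corollary.** Among deterministic coherent methods with later-no-harm/help, the best guarantee available to solid coalitions is exactly one seat. The Instant Runoff list gives a seat to every solid coalition exceeding one quota. But for no method in this class is there a constant β such that every solid coalition exceeding β quotas, and preferring at least two candidates, wins two seats.

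**Proof:** Suppose that the Instant Runoff list puts all of a coalition's preferred candidates below position N. When the last of them is placed, it holds all the coalition's ballots and has the fewest votes among at least N+1 candidates. So the coalition has at most $Q_N$ ballots.

A constant β as described would give a bloc guarantee. Theorem 2(a), with ε = 1/2 and N+1 > 2β, then gives a contradiction. ∎

## Section VI: The Tiered STV Method

House monotonicity alone is much less costly. In this section we run several STV counts at once, with quotas that halve from one count to the next. Each count has its own portion of the list. Doubling of this kind is a standard device in online algorithms, and measuring proportionality by a multiple of the quota follows Bardal et al. (2025).

Divide the list into consecutive **tiers**, with $2^j-1$ positions in tier j. Tier 1 is position 1, tier 2 is positions 2–4, tier 3 is positions 5–11, and so on. The last tier may be cut short. The quota of tier j is $q_j=V/2^j$.

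Each ballot has a separate value in each tier, initially 1. A candidate is *hopeful* until placed. Repeat the following steps until every candidate is placed, breaking ties by a fixed order.

1. Each ballot supports its highest ranked hopeful candidate, if it has one. A candidate's tally in tier j is the total tier j value of the supporting ballots. A tier is *active* if some later tier has a vacant position.
2. If some tally in an active tier exceeds that tier's quota, take the earliest such tier j. Put the candidate with the largest tier j tally, τ, in the first vacant position of tier j. Multiply the tier j value of each supporting ballot by $1-q_j/\tau$. Leave its values in other tiers unchanged.
3. Otherwise, put the hopeful candidate with the fewest supporting ballots in the last vacant position of the list.

For an example, take the ballots 48: A>B, 22: C>D, 18: D>C, 12: E>B. The first two quotas are 50 and 25. No candidate exceeds 50, but A exceeds 25 and takes position 2. A's ballots pass to B with total value 48 in tier 1 and 23 in tier 2. No tally in an active tier now exceeds its quota, so E takes position 5. B then has 60 in tier 1 and takes position 1. The final list is B>A>C>D>E.

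**Theorem 3.** Tiered STV is house monotone, satisfies later-no-harm/help, and is 4-Droop proportional, for complete or truncated ballots.

**Claim 6.** The procedure is well defined, house monotone, and satisfies later-no-harm/help.

**Proof:** An active tier has been active from the start, so it has received candidates only through step 2. Each such placement removes exactly $q_j$ from the total tier j value. If the tier is full, the remaining value is $V-(2^j-1)q_j=q_j$, and no tally can exceed the quota. Thus step 2 always finds a vacancy.

The output is a list, so the method is house monotone. No preference below a candidate is read until that candidate has been placed, and placements are final. This gives later-no-harm/help at every house size. ∎

**Claim 7.** A solid coalition with more than $Kq_j$ ballots and a preferred set S of at least K candidates has at least K members of S in tiers 1 through j.

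**Proof:** This is clear if no member of S is placed after tier j. Otherwise, consider the last round in which a member of S is placed after tier j. At the start of that round tier j is active. No tier j tally exceeds $q_j$, or step 2 would have used tier j or an earlier one.

At that moment, let p members of S be in tier j and let h members of S be hopeful. The coalition's ballots have so far supported only members of S. Their total tier j value therefore exceeds $(K-p)q_j$. All of this value supports the h hopeful members, so it is at most $hq_j$. Hence p+h ≥ K+1.

One hopeful member is placed after tier j in this round. By the choice of the round, the other h−1 end in tiers 1 through j. Those tiers thus contain at least p+h−1 ≥ K members of S. ∎

**Proof of Theorem 3:** The first j full tiers contain $e_j=2^{j+1}-j-2$ positions. Given N ≥ 1, take the largest j with $e_j\le N$. Then $N+1\le e_{j+1}<4\cdot2^j$, so $q_j<4Q_N$. Claim 7 now gives 4-Droop proportionality, and Claim 6 gives the other properties. ∎

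## Section VII: A Constant Loss Is Necessary for Sequential Counts

A **sequential count** is a deterministic procedure that puts candidates in their final list positions one at a time. At each step it sees each ballot only as far as its highest unplaced candidate. It may fill the positions in any order. Tiered STV, the Instant Runoff list and Phragmén's ordered method are all sequential counts.

For these counts, the conflict in Theorem 1 survives a change to the larger Hare quota V/N.

**Theorem 4.** Let 1 ≤ α < 10/9 and let $N_0$ be any integer. No sequential count guarantees, for all $N\ge N_0$ and all K, that a solid coalition with more than αKV/N ballots and at least K preferred candidates has K of them in the top N.

**Proof:** Suppose that a count gives this guarantee. Put

$$N_1=\lfloor6\alpha h\rfloor+1,\qquad N_2=\lfloor9\alpha h\rfloor+1,\qquad N_3=\lfloor18\alpha h\rfloor+1,$$

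where the integer h is large enough that $N_0\le N_1<20h/3-1$, $N_2<10h-1$ and $N_3\le20h$. Let u = 20h.

Take 8h blocs of 2u voters each, and call their distinct first choices *leaders*. Add 2hu *single* voters, each with a first choice shared by no one else. Add also a large reserve of candidates with no first preferences. Then V = 18hu, and the guarantee gives:

- K of the top $N_1$ positions to a solid coalition of 3uK ballots;
- one of the top $N_2$ positions to a solid coalition of 2u ballots;
- two of the top $N_3$ positions to a solid coalition of 2u ballots.

We choose the later preferences while the count runs. Whenever a candidate is placed, the ballots supporting that candidate reveal as their next choice one unplaced reserve candidate not yet seen on any ballot. Stop when the last leader has been placed. At every stage, all completions of the revealed ballots lead to the same placements so far.

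Each leader must be placed in the top $N_2$. Any other candidate placed while some leader is unplaced must be in the top $N_3$, because that leader's bloc could have ranked the candidate second. So at most $N_3\le u$ placements occur before we stop. At least (2h−1)u single voters have then revealed only their first choices. Call these voters *untouched*.

Suppose that at least 6h leaders are in the top $N_1$. Complete the untouched ballots so that they form a solid coalition for the set of their first choices. This coalition is owed at least ⌊(2h−1)/3⌋ ≥ 2h/3−1 of the top $N_1$ positions, and it prefers no leader. Then $N_1\ge20h/3-1$, a contradiction.

Otherwise, choose 2h−1 blocs whose leaders are outside the top $N_1$, and assign u different untouched voters to each. Complete the ballots so that each enlarged group of 3u voters is a solid coalition for the candidates its members have revealed. These preferred sets are disjoint, and each contains just one leader. Each must have a member in the top $N_1$, and that member is not its leader. The top $N_2$ then contains these 2h−1 candidates and all 8h leaders. So $N_2\ge10h-1$, again a contradiction. ∎

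## Section VIII: Summary

No change to STV's counting rules can remove its paradoxes while keeping Droop proportionality and later-no-harm/help. These properties force the Alabama Paradox within every three consecutive house sizes. For deterministic methods that accept truncated ballots, they also force the New State Paradox.

If later-no-harm/help is kept, house monotonicity costs at most a factor of four in the quota, whereas coherence leaves solid coalitions a guarantee of at most one seat. Table 1 compares the methods discussed. Its last column gives the seats guaranteed to a solid coalition with more than K ≥ 1 Droop quotas, up to the number of candidates it prefers.

Table 1: Properties of Ranked Candidate Voting Methods

| | Later-No-Harm/Help | House Monotonicity | Coherence | Seats Guaranteed |
|---|---|---|---|---|
| **STV** | Yes | No | No | K |
| **SCR applied part by part** | No | Yes | Yes | K |
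| **Tiered STV** | Yes | Yes | No | at least ⌊K/4⌋ |
| **Instant Runoff list** | Yes | Yes | Yes | 1 |
| **Phragmén's ordered method** | Yes | Yes | Yes | 0 |

Three questions are not settled here. The best factor for sequential counts lies somewhere between 10/9 and 4. We do not know whether Theorem 4 extends to all house monotone methods with later-no-harm/help. Nor do we know whether a house monotone, Droop proportional method can ensure that appending a preference never harms an earlier choice, if it is allowed to help one.

## References

Aziz, H., Lederer, P., Peters, D., Peters, J., and Ritossa, A. (2025). Committee monotonicity and proportional representation for ranked preferences. arXiv:2406.19689.

Balinski, M., and Young, H. P. (2001). *Fair Representation*, 2nd edition. Brookings Institution Press.

Bardal, T., Brill, M., McCune, D., and Peters, J. (2025). Proportional representation in practice: quantifying proportionality in ordinal elections. *Proceedings of AAAI 2025*.

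Cembrano, J., Fischer, F., and Klimm, M. (2023). Impartial rank aggregation. arXiv:2310.13141.

Elkind, E., Faliszewski, P., Skowron, P., and Slinko, A. (2017). Properties of multiwinner voting rules. *Social Choice and Welfare* 48.

Hyman, R. (2025). A house monotone, coherent, and Droop proportional ranked candidate voting method. arXiv:2506.12318.

Janson, S. (2016). Phragmén's and Thiele's election methods. arXiv:1611.08826.

Lieberman, A., and Jones, M. I. (2026). Strategic voting axioms for multiwinner elections. arXiv:2609.37373.

Otten, J. (1998). Ordered list selection. *Voting matters* 9.

Rosenstiel, C. (1998). Producing a party list using STV. *Voting matters* 9.

Woodall, D. R. (1994). Properties of preferential election rules. *Voting matters* 3.

Woodall, D. R. (1997). Monotonicity of single-seat preferential election rules. *Discrete Applied Mathematics* 77.
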